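\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[round,comma]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sG}{\mathscr G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bh}{\mathbf h}
\newcommand{\ba}{\mathbf a}
\newcommand{\bD}{\mathbf D}
\newcommand{\bfm}{\mathbf m}
\newcommand{\one}{\mathbf 1}
\newcommand{\oPi}{\overline\Pi}
\newcommand{\Ind}{\mathds 1}
\newcommand{\eps}{\varepsilon}
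\newcommand{\step}[2]{\medskip\noindent\textit{Step #1: #2.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Random carbon price shocks in the value chain]{Random carbon price shocks in the value chain: conditions for existence and uniqueness in the mean-field game of defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the multi-sector mean-field game of defaults of Grbac, Pavarana, Schmidt and Tankov when the carbon price, demand and labor costs are exposed to an arbitrary common noise. Production functions need not be concave or homogeneous. We ask only for semi-continuity and for output to grow more slowly than cost.

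Under integrability conditions on the data, and provided that external supply is non-degenerate wherever it is present, we prove that an equilibrium exists if and only if the goods without external supply form a viable sub-economy. Firms may randomize, but prices are adapted to the common noise, and they are unique. Suppose further that labor is essential, that the coupon net of the savings from postponing liquidation is not identically zero, and that labor costs are non-degenerate diffusions with locally Lipschitz coefficients. Then default decisions are also unique, as soon as the initial distributions are atomless or the optimal inputs are unique.

For constant-returns CES technologies with a common elasticity, the criterion says that an explicit matrix has spectral radius below one. A two-sector example shows that the condition on external supply cannot be dropped.
\end{abstract}

\maketitle

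\section{Introduction}

The cost of the low-carbon transition to a firm depends on policies that have not yet been decided. A change in the carbon price hits all producers at once, and the defaults it causes in one sector alter input prices in the others. A model intended for climate stress testing should therefore let firms choose production and exit while the future carbon price is still uncertain.

\citet{GPST} model this propagation by a system of optimal stopping mean-field games (MFGs), one per sector, coupled through market clearing. Their main result, Theorem~4.13, gives existence of an equilibrium and uniqueness of its prices. The carbon price and demand are deterministic, and technologies are concave with constant returns to scale. The conjugate of the labor cost function has power growth. In addition, either the whole economy is viable, or the external supply of every good grows faster than a matching power of its price. The authors leave common noise, stochastic carbon prices and partial information open, and point out that decreasing returns are significantly harder to treat.

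In this paper, we remove these restrictions and determine when an equilibrium exists. Aggregate information is an arbitrary filtration, and labor costs are arbitrary non-negative integrable processes. Technologies are semi-continuous, with output growing more slowly than cost. The carbon price and demand satisfy integrability conditions. Call a good \emph{closed} if its net external demand is positive at every price. Call a set of goods \emph{viable} if they can be priced so that each is produced at a profit when all other inputs are free. Theorem~\ref{th:main} shows that, when the external supply of the remaining goods is non-degenerate,
\[
\text{an equilibrium exists}\iff\text{the set of closed goods is almost everywhere viable.}
\]
The equilibrium may involve randomized decisions. Its price system is unique and adapted to the common noise. The criterion involves neither the carbon price nor the level of debt. With degenerate external supply, existence can depend on the level of debt (Section~\ref{sec:counter}).

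Uniqueness of prices does not tell a supervisor which firms fail, or when. Theorem~\ref{th:unique} answers this question when labor is essential, the effective coupon is not identically zero, and labor costs are non-degenerate diffusions with locally Lipschitz coefficients. In a sector with an atomless initial distribution, default occurs at a unique, non-randomized stopping time. If optimal inputs are unique, the entire equilibrium is unique for all initial distributions.

We keep the Lagrangian of \citet{GPST}, but it is now coercive only in $L^1$, need not be differentiable, and may be infinite. We apply the minimax theorem on a class of prices where it is finite, take an almost everywhere limit, and recover market clearing by localization. Uniqueness of defaults comes from a comparison between many copies of one firm, combined with the sign pattern of the input--output matrix.

\subsection{Structure of the paper}
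Section~\ref{sec:firm} treats the instantaneous problem of a firm. Section~\ref{sec:price} introduces the common noise, demand and viability. Section~\ref{sec:mfg} formulates the game and proves the two theorems. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} concludes. Auxiliary results are proved in the appendices.

\subsection{Related literature}
The link between industry equilibrium under uncertainty and surplus maximization goes back to \citet{LP}. Exit of heterogeneous firms from a single industry is studied in discrete time by \citet{Hop} and, with aggregate demand shocks, by \citet{BB}. Viability is a nonlinear form of the condition of \citet{HS}. The use of a continuum of agents to dispense with convexity is due to \citet{Aum}.

For MFGs of optimal stopping without common noise, \citet{Ber} shows that pure equilibria may fail to exist. \citet{BDT} and \citet{DLT21} develop the linear programming approach, which \citet{ADT} apply to entry and exit in electricity markets. \citet{CDD} work with survival processes and Lipschitz interactions. Uniqueness in this literature usually follows from the monotonicity argument of \citet{LL}, which we also use for prices. Since our firms interact only through finitely many prices, that argument does not identify their distribution.

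With common noise, it is hard to obtain equilibria adapted to that noise. For controlled diffusions, \citet{CDL16} do so under monotonicity. For stopping games, \citet{CDL17} obtain weak equilibria under continuity assumptions and strong ones under strategic complementarity, and \citet{Nutz} solves a tractable model with heterogeneous agents. \citet{DLT22} treat discrete time. \citet{FP} construct strong equilibria when the common noise is generated by a countable partition or when the game has an order structure. \citet{DGT} construct approximate equilibria for a fast ergodic common noise. These results do not cover the present model, where time is continuous, the noise is general, and the exit of a competitor makes staying more attractive.

Our use of Koml\'os' theorem is borrowed from duality theory in mathematical finance \citep{KS}. The comparison of two firms is an exchange argument in the spirit of \citet{Top}.

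\section{Firm-level profit maximization with general technologies}\label{sec:firm}

There are $N$ sectors, and sector $i$ produces good $i$. A \emph{plan} $\bz=(\bq,E,L)\in\R^{N+2}_{\ge0}$ lists intermediate inputs, emissions and labor. In sector $i$ it yields the net output
\[
\by_i(\bz):=F_i(\bz)\mathbf e_i-\bq\in\R^N,
\]
where $\mathbf e_i$ is the $i$-th unit vector. We write $|\cdot|$ for the $\ell^1$-norm and $\one=(1,\dots,1)$.

\begin{assumption}[Production and labor cost functions]\label{ass:tech}
The function $F_i\colon\R^{N+2}_{\ge0}\to\R_{\ge0}$ is upper semi-continuous. The function $W_i\colon\R_{\ge0}\to\R_{\ge0}$ is lower semi-continuous, with $W_i(0)=0$ and $W_i(L)\to\infty$ as $L\to\infty$. For every $\eps>0$ there is a constant $C_\eps$ such that
\[
F_i(\bq,E,L)\le\eps\big(|\bq|+E+W_i(L)\big)+C_\eps .
\]
\end{assumption}

\begin{example}[Admissible technologies]\label{ex:tech}
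Let $W_i$ be convex and strictly increasing. A fixed cost $W_i(0)$ can be added to the coupon of Section~\ref{sec:mfg}, so we take it to be zero. The growth condition holds if $F_i(\bz)=o(|\bz|)$, because $L\le1+W_i(L)/W_i(1)$. It also holds if $F_i\le c_iL$ and $W_i$ is superlinear. These are cases (a) and (b) of \citet[Assumption~2.1]{GPST}. The condition is stable under finite maxima of production functions, so a firm may also choose between a brown and a green technology.
\end{example}

For prices $\bp\in\R^N_{\ge0}$, a carbon price $e>0$ and a labor cost shock $x\ge0$, the maximized profit is
\begin{equation}\label{eq:profit}
\oPi_i(\bp,e,x):=\sup_{\bz}\big\{\bp\cdot\by_i(\bz)-eE-W_i(L)-xL\big\}\in[0,\infty].
\end{equation}
As a supremum of affine functions, $\oPi_i$ is convex and lower semi-continuous. It is non-increasing in $x$. Let $Z_i(\bp,e,x)$ be the set of optimal plans, and let $\cY_i(\bp,e,x)$ be the convex hull of $\by_i(Z_i(\bp,e,x))$. Thus $\cY_i$ consists of the average net outputs of groups of identical optimizing firms. Every $\by\in\cY_i(\bp,e,x)$ satisfies
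\begin{equation}\label{eq:signs}
y_j\le0\quad(j\ne i),\qquad \bp\cdot\by\ge\oPi_i(\bp,e,x),
\end{equation}
and
\begin{equation}\label{eq:subgrad}
\oPi_i(\bp',e,x)\ge\oPi_i(\bp,e,x)+(\bp'-\bp)\cdot\by\qquad\text{for all }\bp'\in\R^N_{\ge0}.
\end{equation}
The following proposition is proved in Appendix~\ref{app:static}.

\begin{proposition}\label{prop:static}
Under Assumption~\ref{ass:tech}, the following statements hold on the set of parameters $(\bp,e,x)\in\R^{N+1}_{>0}\times\R_{\ge0}$.
\begin{enumerate}
\item[(i)] The sets $Z_i$ and $\cY_i$ are non-empty and compact, and have closed graphs. For $(\bp,e)$ in a compact set and all $x\ge0$, they are uniformly bounded, and $\oPi_i$ is finite and Lipschitz.
\item[(ii)] The one-sided derivative of $\oPi_i$ with respect to $\bp$ in a direction $\bh$ equals $\max_{\by\in\cY_i}\bh\cdot\by$. A maximizer can be chosen as a Borel function of $(\bp,e,x,\bh)$.
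\item[(iii)] Each $\by\in\cY_i$ is a convex combination of the net outputs of $N+1$ optimal plans. If $F_i$ is concave and $W_i$ is convex, one plan suffices. Plans and weights can be chosen as Borel functions of $(\bp,e,x,\by)$.
\end{enumerate}
\end{proposition}

\section{Price formation and market viability under aggregate uncertainty}\label{sec:price}

Fix a horizon $T<\infty$ and a discount rate $r\ge0$. Public information is a filtration $\bbG$ satisfying the usual conditions on a probability space $(\Omega^0,\mathcal G,\bbP^0)$. It may, for instance, be generated by noisy signals about an unobserved transition scenario. We equip $[0,T]\times\Omega^0$ with the progressive $\sigma$-field $\sG$ and the finite measure $\nu:=e^{-rt}dt\otimes\bbP^0$. The notation $L^1$ refers to this space, and we usually omit the argument $(t,\omega^0)$.

\begin{assumption}[Carbon price]\label{ass:carbon}
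The carbon price $P_E$ is strictly positive and belongs to $L^1$. Moreover, $\oPi_i(\one,P_E,0)\in L^1$ for every $i$.
\end{assumption}

The last condition is automatic if $P_E$ is bounded away from zero, or if $F_i\le c_iL$ and $W_i$ is superlinear.

Let $D_i(p)=D_i(t,\omega^0,p)$ be external demand minus external supply of good $i$ at price $p>0$. Set
\[
\bD(\bp):=(D_i(p_i))_{i\le N},\qquad \Delta_i(p):=\int_1^pD_i(u)\,du,\qquad \Delta_i(0):=\Delta_i(0+)\in[-\infty,\infty).
\]

\begin{assumption}[Net demand functions]\label{ass:demand}
Each $D_i$ is $\sG$-measurable for fixed $p$, is continuous and strictly decreasing in $p$, and tends to $+\infty$ as $p\to0$. For every $\eps>0$ there is $G_\eps\in L^1$ such that
\begin{equation}\label{eq:sublinear}
\Delta_i(p)\le G_\eps+\eps p\qquad\text{for all }p>0\text{ and all }i.
\end{equation}
\end{assumption}

Condition \eqref{eq:sublinear} is an integrable version of the requirement $D_i(\infty)\le0$.

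\begin{definition}[Closed goods and external supply]\label{def:closed}
The set of \emph{closed goods} at $(t,\omega^0)$ is
\[
\cC^0:=\{i: D_i(p)>0\text{ for all }p>0\}.
\]
Let $\cC$ be a $\sG$-measurable process whose values are subsets of $\{1,\dots,N\}$. External supply is \emph{non-degenerate outside $\cC$} if there are a constant $b>0$ and $G\in L^1$ such that
\begin{equation}\label{eq:supply}
\Delta_i(p)\le G-bp\qquad\text{for all }p>0,\text{ whenever }i\notin\cC .
\end{equation}
It is \emph{non-degenerate} if this holds with $\cC=\cC^0$.
\end{definition}

\begin{example}[Non-degenerate supply]\label{ex:demand}
Non-degeneracy is automatic if all goods are closed, or if $\bD$ does not depend on $(t,\omega^0)$. For a random example, take any process $\cC$ as above and
\[
D_i(p)=a_ip^{-\epsilon_i}-b_i\Ind_{i\notin\cC},
\]
with constants $\epsilon_i,b_i>0$ and a process $a_i>0$ such that $a_i^{1+1/\epsilon_i}\in L^1$. Since $\int_1^\infty(a_ip^{-\epsilon_i}-\eps)^+dp\le a_i(a_i/\eps)^{1/\epsilon_i}$, both \eqref{eq:sublinear} and \eqref{eq:supply} hold, and $\cC^0=\cC$. External supply may thus be arbitrarily small, and may be interrupted at random times.
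\end{example}

\begin{definition}[Viable set of goods]\label{def:viable}
A set $I\subseteq\{1,\dots,N\}$ is \emph{viable} if there are plans $(\overline\bz_i)_{i\in I}$ and a vector $\overline\bp$, strictly positive on $I$ and zero elsewhere, such that
\[
\overline\bp\cdot\by_i(\overline\bz_i)>0\qquad\text{for all }i\in I.
\]
\end{definition}

The empty set is viable. Viability of $\{1,\dots,N\}$ is Assumption~3.7 of \citet{GPST}. We write $|\bp|_I:=\sum_{i\in I}p_i$. The next lemma, proved in Appendix~\ref{app:static}, contains the algebra behind the two directions of our criterion.

\begin{lemma}\label{lem:viable}
\begin{enumerate}
\item[(i)] There are constants $c,c'>0$ with the following property. For every viable $I$ and every $\bp\in\R^N_{\ge0}$, some sector $k$ satisfies
\[
\oPi_k(\bp,e,x)\ge c|\bp|_I-c'\big(1+|\bp|_{I^c}+e+x\big)\qquad\text{for all }e>0,\ x\ge0 .
\]
\item[(ii)] Let $\ba^1,\dots,\ba^N\in\R^N$ satisfy $a^i_j\le0$ for $j\ne i$, and $\sum_ia^i_j>0$ for all $j$ in a set $I$. Then some $\overline\bp$, strictly positive on $I$ and zero elsewhere, satisfies $\overline\bp\cdot\ba^i>0$ for all $i\in I$.
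\end{enumerate}
\end{lemma}

\section{Mean-field game of defaults with common noise}\label{sec:mfg}

\subsection{The default problem of a generic firm}

The idiosyncratic risk of a firm in sector $i$ is carried by a filtered probability space $(\Omega^i,\mathbb H^i,\bbP^i)$. On $(\Omega^0\times\Omega^i,\bbP^0\otimes\bbP^i)$, let $\bbF^i$ be the usual augmentation of the product filtration. We write $\bbE$ for the full expectation and $\bbE^i$ for integration over $\Omega^i$ alone. The labor cost $X^i$ is a non-negative $\bbF^i$-progressive process with $\bbE\int_0^TX^i_t\,dt<\infty$.

The firm pays a coupon $\kappa_i$ until its exit time $\tau\le T$, and then pays $K_ie^{-\gamma_i\tau}$, where $\kappa_i,K_i,\gamma_i\ge0$. Given a price process $\bP$, its objective is
\begin{align*}
&\bbE\Big[\int_0^\tau e^{-rt}\big\{\oPi_i(\bP(t),P_E(t),X^i_t)-\kappa_i\big\}dt-K_ie^{-(r+\gamma_i)\tau}\Big]\\
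&\qquad=\bbE\Big[\int_0^\tau e^{-rt}\big\{\oPi_i(\bP(t),P_E(t),X^i_t)-\hat\kappa_i(t)\big\}dt\Big]-K_i .
\end{align*}
We call $\hat\kappa_i(t):=\kappa_i-(r+\gamma_i)K_ie^{-\gamma_it}$ the \emph{effective coupon}, and we drop the constant $K_i$.

\begin{definition}[Survival process]
A \emph{survival process} in sector $i$ is an $\bbF^i$-adapted, right-continuous, non-increasing process $S=(S_t)_{t\in[0,T)}$ with values in $[0,1]$. We set $S_{0-}:=1$. Its \emph{occupation flow} is $m^S_t(dx):=\bbE^i[S_t\Ind_{X^i_t\in dx}]$.
\end{definition}

A stopping time $\tau$ corresponds to $S_t=\Ind_{t<\tau}$. A general $S$ is the mixture, over a uniform $u\in(0,1)$, of the stopping times $\inf\{t:S_t\le u\}\wedge T$. Randomization therefore does not change the value of the firm. When applying $\bbE^i$ to a progressive process, we use a $dt\otimes\bbP^0\otimes\bbP^i$-version that is predictable for the unaugmented product filtration. The result is then $\sG$-measurable.

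\subsection{Linear programming formulation}

A \emph{flow} is a $\sG$-measurable kernel $m_t(\omega^0,dx)$ on $\R_{\ge0}$ of mass at most one. We identify it with the measure $\nu\otimes m$ and write $\langle g,m\rangle:=\iint g\,dm\,d\nu$. Flows carry the weakest topology making $m\mapsto\langle g,m\rangle$ continuous for every bounded, $\sG\otimes\mathcal B(\R_{\ge0})$-measurable $g$ that is continuous in $x$. Because masses are at most one, truncation extends this continuity to all such $g$ with $\sup_x|g|\in L^1$.

\begin{definition}[Admissible family of flows]
A set $\cR^i$ of flows is \emph{admissible} if it is convex and compact, and contains a flow $\overline m^i$ of probability measures with $\langle x,\overline m^i\rangle<\infty$.
\end{definition}

Given such a set, the firm maximizes the linear functional
\[
\Gamma_i(\bP,m):=\big\langle\oPi_i(\bP,P_E,\cdot)-\hat\kappa_i,\,m\big\rangle\in(-\infty,\infty],\qquad m\in\cR^i .
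\]
This covers the problem above as well as the original linear program; see Appendix~\ref{app:dynamic} for the proof.

\begin{lemma}\label{lem:admissible}
\begin{enumerate}
\item[(i)] The occupation flows of all survival processes form an admissible family, with $\overline m^i$ given by $S\equiv1$.
\item[(ii)] Let $\bbG$ be trivial, and assume the hypotheses of \citet[Lemma~4.7]{GPST}, with a probability measure $m_0^i$ as initial distribution. The flows $m$ of the pairs $(m,\mu)$ in their Fokker--Planck constraint set $\cR^i(m^i_0)$ form an admissible family. Their objective equals $\Gamma_i(\bP,m)-K_i$.
\end{enumerate}
\end{lemma}

\subsection{Existence of a Nash equilibrium}

Fix admissible families $\cR^1,\dots,\cR^N$, and let $\cR$ be their product.

\begin{definition}[MFG Nash equilibrium]\label{def:eq}
An \emph{equilibrium} consists of a $\sG$-measurable price process $\bP$ with values in $\R^N_{>0}$, flows $\bfm\in\cR$, and $\sG\otimes\mathcal B(\R_{\ge0})$-measurable net outputs $\bY^1,\dots,\bY^N$ such that:
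\begin{enumerate}
\item[(i)] $\sum_{i}\int\bY^i(x)\,m^i(dx)=\bD(\bP)$, $\nu$-a.e.;
\item[(ii)] $\bY^i(x)\in\cY_i(\bP,P_E,x)$ for all $i$ and $x$;
\item[(iii)] $\Gamma_i(\bP,m)\le\Gamma_i(\bP,m^i)<\infty$ for all $i$ and $m\in\cR^i$.
\end{enumerate}
\end{definition}

By Proposition~\ref{prop:static}(iii), the net output $\bY^i(x)$ is realized by splitting the firms with cost $x$ among at most $N+1$ optimal plans. For concave $F_i$ and convex $W_i$ no splitting is needed, and (i)--(iii) are the conditions of \citet[Definition~4.10]{GPST}. We impose no integrability on $\bP$.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:tech}, \ref{ass:carbon} and~\ref{ass:demand} hold and that the families $\cR^i$ are admissible.
\begin{enumerate}
\item If an equilibrium exists, then $\cC^0$ is viable $\nu$-a.e.
\item If external supply is non-degenerate outside a process $\cC$ that is viable $\nu$-a.e., then an equilibrium exists. Its prices satisfy $P_i\in L^1$ and $\Delta_i(P_i)\in L^1$.
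\item Any two equilibria have the same prices $\nu$-a.e.
\end{enumerate}
In particular, if external supply is non-degenerate, an equilibrium exists if and only if $\cC^0$ is viable $\nu$-a.e.
\end{theorem}

We use two classical results. The first is the minimax theorem of \citet{Fan}. If $f$ is a real function on the product of a convex set $U$ and a compact convex Hausdorff set $V$, convex in the first variable and concave and upper semi-continuous in the second, then $\inf_U\max_Vf=\max_V\inf_Uf$. The second is the theorem of \citet{Kom}. A bounded sequence in $L^1$, with values in $\R^N$, has a subsequence whose Ces\`aro means converge a.e.\ to an integrable limit.

\begin{proof}
Step~1 proves (1), Steps~2--5 prove (2), and Step~6 proves (3).

\step{1}{Necessity of viability}
Consider an equilibrium and a point $(t,\omega^0)$ at which markets clear. The vectors $\ba^i:=\int\bY^i\,dm^i$ are finite by Proposition~\ref{prop:static}(i). By \eqref{eq:signs} and market clearing, they satisfy the hypotheses of Lemma~\ref{lem:viable}(ii) with $I=\cC^0$. Let $\overline\bp$ be the vector it provides. For $i\in\cC^0$, we have $\overline\bp\cdot\bY^i(x)>0$ for some $x$. Hence $\overline\bp\cdot\by_i(\bz)>0$ for some plan $\bz$, and $\cC^0$ is viable.

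\step{2}{Coercivity and lower semi-continuity of the Lagrangian}
For non-negative $\bP\in L^1$ and $\bfm\in\cR$, set
\[
\cL(\bP,\bfm):=\sum_{i=1}^N\Big\{\Gamma_i(\bP,m^i)-\int\Delta_i(P_i)\,d\nu\Big\}.
\]
By \eqref{eq:sublinear}, this is well defined in $(-\infty,\infty]$. It is convex in $\bP$.

Choose $\theta\in(0,1]$ with $\theta c'\le b/2$. Since profits are non-negative, Lemma~\ref{lem:viable}(i) gives, $\nu$-a.e.\ and for all $\bp\ge0$,
\[
\sum_i\int\oPi_i(\bp,P_E,x)\,\overline m^i(dx)\ge\theta c|\bp|_{\cC}-\frac b2|\bp|_{\cC^c}-c'\Big(1+P_E+\sum_i\int x\,\overline m^i(dx)\Big).
\]
The last term is integrable. Use \eqref{eq:sublinear} with $\eps=\theta c/2$ for $i\in\cC$, and \eqref{eq:supply} for $i\notin\cC$. We obtain a constant $C$ such that
\begin{equation}\label{eq:coercive}
\cL(\bP,\overline\bfm)\ge\tfrac12\min(\theta c,b)\,\|\bP\|_{L^1}-C .
\end{equation}

Now let $\bP^n\ge0$ converge a.e.\ to $\bP$, with $M:=\sup_n\|\bP^n\|_{L^1}<\infty$. Fatou's lemma applies to the non-negative functions $\oPi_i(\bP^n,P_E,x)$ and $G_\eps+\eps P^n_i-\Delta_i(P^n_i)$. It gives $\cL(\bP,\bfm)\le\liminf_n\cL(\bP^n,\bfm)+\eps M$ for every $\eps>0$. Therefore
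\begin{equation}\label{eq:lsc}
\cL(\bP,\bfm)\le\liminf_n\cL(\bP^n,\bfm)\qquad\text{for all }\bfm\in\cR .
\end{equation}

\step{3}{Minimax on a restricted set of prices}
Let $\cP$ be the set of strictly positive $\bP\in L^1$ for which
\[
\Psi(\bP):=\sum_i\big\{\oPi_i(\bP,P_E,0)+|\Delta_i(P_i)|\big\}
\]
is integrable. It contains $\one$. It is convex, because $\oPi_i$ is convex and $\Delta_i$ is concave and satisfies \eqref{eq:sublinear}. For $\bP\in\cP$, the function $\oPi_i(\bP,P_E,x)$ is continuous in $x$ and lies between $0$ and $\Psi(\bP)$. Hence $\cL(\bP,\cdot)$ is finite, affine and continuous on $\cR$. Fan's theorem provides $\bfm^*\in\cR$ such that
\[
v:=\inf_{\bP\in\cP}\max_{\bfm\in\cR}\cL(\bP,\bfm)=\inf_{\bP\in\cP}\cL(\bP,\bfm^*).
\]
By \eqref{eq:coercive}, $v$ is finite, and a minimizing sequence for the first infimum is bounded in $L^1$. By convexity, the Ces\`aro means of any subsequence are again minimizing. Koml\'os' theorem and \eqref{eq:lsc} thus yield a non-negative $\bP^*\in L^1$ with
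\begin{equation}\label{eq:left}
\cL(\bP^*,\bfm)\le v\qquad\text{for all }\bfm\in\cR .
\end{equation}
In particular, $\Delta_i(P_i^*)\in L^1$, and $\Gamma_i(\bP^*,\cdot)$ is finite on $\cR^i$.

The limit $\bP^*$ need not belong to $\cP$. We claim, however, that
\begin{equation}\label{eq:right}
\cL(\bP,\bfm^*)\ge v\qquad\text{for every strictly positive }\bP\in L^1 .
\end{equation}
Indeed, $\Psi(\bP)$ is finite everywhere by Proposition~\ref{prop:static}(i). Let $\bP^n$ equal $\bP$ on $\{\Psi(\bP)\le n\}$ and $\one$ elsewhere, so that $\bP^n\in\cP$. The $\nu$-integrand of $\cL(\bP,\bfm^*)$ has an integrable lower bound, and that of $\cL(\one,\bfm^*)$ is integrable. Hence $v\le\cL(\bP^n,\bfm^*)\to\cL(\bP,\bfm^*)$.

\step{4}{Positivity of $\bP^*$ and optimality of $\bfm^*$}
For $\eps\in(0,1)$, let $\bP^\eps:=(1-\eps)\bP^*+\eps\one$. Convexity and non-negativity of $\oPi_i$ give
\[
\oPi_i(\bP^\eps,P_E,x)\le\oPi_i(\bP^*,P_E,x)+\eps\,\oPi_i(\one,P_E,0).
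\]
By \eqref{eq:left} and \eqref{eq:right}, $\cL(\bP^\eps,\bfm^*)\ge\cL(\bP^*,\bfm^*)$. Consequently,
\[
\sum_i\int\frac{\Delta_i(P^\eps_i)-\Delta_i(P^*_i)}{\eps}\,d\nu\le\sum_i\int\oPi_i(\one,P_E,0)\,d\nu<\infty .
\]
By concavity, the $i$-th quotient is at least $-\Delta_i(P_i^*)\in L^1$. On $\{P_i^*=0\}$ it is at least $D_i(\eps)$, which tends to infinity as $\eps\to0$. By Fatou's lemma, this set is null. We modify $\bP^*$ on a null set so that it is strictly positive.

Now \eqref{eq:right} applies to $\bP^*$, so $\cL(\bP^*,\bfm^*)=v$. As $\cR$ is a product, \eqref{eq:left} gives condition (iii) of Definition~\ref{def:eq}.

\step{5}{Market clearing}
The sets
\[
A_n:=\Big\{(\bP^*,P_E)\in[1/n,n]^{N+1},\ \ |\bD(\bP^*/2)|+|\bD(2\bP^*)|\le n\Big\}\in\sG
\]
increase to the whole space. It suffices to construct the net outputs on each set $A=A_n\setminus A_{n-1}$, where $A_0:=\emptyset$.

Let $\mathcal K$ be the set of tuples $\bY=(\bY^i)_i$ in $\prod_iL^2(A\times\R_{\ge0},\nu\otimes m^{i,*};\R^N)$ such that $\bY^i(x)\in\cY_i(\bP^*,P_E,x)$ a.e. By Proposition~\ref{prop:static}, $\mathcal K$ is non-empty, convex, closed and uniformly bounded. It is therefore weakly compact. The excess supply
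\[
H(\bY):=\sum_i\int\bY^i(x)\,m^{i,*}(dx)-\bD(\bP^*)
\]
defines a continuous affine map into $L^2(A,\nu;\R^N)$. Thus $H(\mathcal K)$ is convex and weakly compact, and has an element $H(\bY^*)$ of minimal norm. Put $\bh:=-H(\bY^*)$ on $A$ and $\bh:=0$ elsewhere. The projection inequality reads
\begin{equation}\label{eq:projection}
\int_A\bh\cdot H(\bY)\,d\nu\le-\|\bh\|_{L^2}^2\qquad\text{for all }\bY\in\mathcal K .
\end{equation}

The process $\bh$ is bounded. For small $\eps>0$, the price $\bP^*+\eps\bh$ therefore lies between $\bP^*/2$ and $2\bP^*$. The corresponding difference quotients of $\oPi_i$ and $\Delta_i$ are uniformly bounded on $A$. By Proposition~\ref{prop:static}(ii), there is $\widehat\bY\in\mathcal K$ such that $\bh\cdot\widehat\bY^i$ is the derivative of $\oPi_i$ at $\bP^*$ in the direction $\bh$. By \eqref{eq:right}, dominated convergence and \eqref{eq:projection},
\[
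0\le\lim_{\eps\downarrow0}\frac{\cL(\bP^*+\eps\bh,\bfm^*)-\cL(\bP^*,\bfm^*)}{\eps}=\int_A\bh\cdot H(\widehat\bY)\,d\nu\le-\|\bh\|_{L^2}^2 .
\]
Hence $H(\bY^*)=0$. On the null set where $\bY^{i,*}\notin\cY_i$, replace it by a Borel selection of $\cY_i$. Conditions (i) and (ii) now hold on $A$, which proves (2).

\step{6}{Uniqueness of prices}
Let $(\bP,\bfm,\bY)$ and $(\widetilde\bP,\widetilde\bfm,\widetilde\bY)$ be equilibria. Integrating \eqref{eq:subgrad} and using market clearing, we get
\[
\sum_i\int\big\{\oPi_i(\widetilde\bP,P_E,x)-\oPi_i(\bP,P_E,x)\big\}\,m^i(dx)\ge(\widetilde\bP-\bP)\cdot\bD(\bP)\qquad\nu\text{-a.e.}
\]
Add the same inequality with the two equilibria exchanged, and then integrate with respect to $\nu$. All profit terms are integrable by condition (iii), so
\begin{align*}
&\int(\widetilde\bP-\bP)\cdot\big(\bD(\bP)-\bD(\widetilde\bP)\big)\,d\nu\\
&\qquad\le\sum_i\big\{\Gamma_i(\widetilde\bP,m^i)-\Gamma_i(\widetilde\bP,\widetilde m^i)+\Gamma_i(\bP,\widetilde m^i)-\Gamma_i(\bP,m^i)\big\}\le0 .
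\end{align*}
The integrand on the left is non-negative, and strictly positive where $\bP\ne\widetilde\bP$. This proves (3).
\end{proof}

\begin{remark}[Connection to the deterministic theorem]
Theorem~4.13 of \citet{GPST} follows from Theorem~\ref{th:main}, Example~\ref{ex:tech} and Lemma~\ref{lem:admissible}(ii). As in its original proof, we read its hypotheses as including $P_E\in L^q$ and \eqref{eq:sublinear} with constant $G_\eps$.

Under their condition (2), $\Delta_i(p)\le C-p^q$. We take $\cC=\emptyset$, and $\Delta_i(P_i)\in L^1$ gives $\bP\in L^q$.

Under their condition (1), we take $\cC=\{1,\dots,N\}$. By homogeneity and the bound $F_i\le c_iL$, the plans $\overline\bz_i$ can be scaled to use one unit of labor. Testing \eqref{eq:profit} with all multiples of $\overline\bz_k$ in the proof of Lemma~\ref{lem:viable}(i) gives $\oPi_k\ge W_k^*(c|\bp|-c'e-x)$, where $W_k^*$ is the convex conjugate of $W_k$. Their moment bound provides $R$ with $\overline m^i_t([0,R])\ge1/2$ for all $i$ and $t$. Since $\Gamma_i(\bP,\overline m^i)<\infty$, the function $\min_kW_k^*(c|\bP|-c'P_E-R)$ is integrable. Their lower bound $W_k^*(y)\ge C_1y^q$ for large $y$ then gives $\bP\in L^q$.
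\end{remark}

\subsection{Uniqueness of default decisions}

From now on, $\cR^i$ is the family of Lemma~\ref{lem:admissible}(i). We describe an equilibrium by its survival processes $S^1,\dots,S^N$.

\begin{assumption}[Diffusive labor costs]\label{ass:SDE}
For every $i$, the following conditions hold.
\begin{enumerate}
\item Labor is essential, that is, $F_i(\bq,E,0)=0$. The effective coupon $\hat\kappa_i$ is not identically zero.
\item $(\Omega^i,\mathbb H^i,\bbP^i)$ is the canonical space of an initial value $\xi\sim m^i_0$ and an independent Brownian motion $B$. The process $X^i$ stays in an open interval $\cO_i\subseteq\R_{>0}$ and solves
\[
dX^i_t=\alpha_i(t,X^i_t)\,dt+\sigma_i(t,X^i_t)\,dB_t+\sigma^0_i(t,X^i_t)\,dB^0_t,\qquad X^i_0=\xi .
\]
Here $B^0$ is a $\bbG$-Brownian motion, and the last term may be absent.
\item The coefficients may depend $\bbG$-progressively on $\omega^0$. On compact subsets of $\cO_i$ they are bounded and Lipschitz in $x$, uniformly in $(t,\omega^0)$. Moreover, $\sigma_i>0$.
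\end{enumerate}
\end{assumption}

Conditions (2) and (3) hold for the Cox--Ingersoll--Ross (CIR) process under Feller's condition. The function $\hat\kappa_i$ is constant or strictly increasing. By (1), there is thus $t_i\in[0,T]$ such that $\hat\kappa_i<0$ on $[0,t_i)$ and $\hat\kappa_i>0$ on $(t_i,T]$. By Blumenthal's zero--one law, the initial value $S_0$ of a survival process is a.s.\ a function of $(\omega^0,\xi)$.

The following description of all best responses is proved in Appendix~\ref{app:dynamic}. It requires no regularity of prices in time.

\begin{lemma}\label{lem:structure}
Suppose that Assumptions~\ref{ass:tech} and~\ref{ass:SDE} hold. Let $\bP$ be a strictly positive $\sG$-measurable price process with $\Gamma_i(\bP,\overline m^i)<\infty$, and let $S$ maximize $\Gamma_i(\bP,m^S)$. Then:
\begin{enumerate}
\item[(i)] $S=1$ on $[0,t_i)$, a.s.;
\item[(ii)] $S_t=S_0\Ind_{t<\tau}$ for all $t<T$, a.s., where $\tau:=\inf\{t:S_t=0\}\wedge T$;
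\item[(iii)] for a.e.\ $\omega^0$, the event $\{0<S_0<1\}$ is, up to a $\bbP^i$-null set, either empty or equal to $\{\xi=a\}$ for one atom $a$ of $m^i_0$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:unique}
Suppose that Assumptions~\ref{ass:tech}, \ref{ass:carbon}, \ref{ass:demand} and~\ref{ass:SDE} hold.
\begin{enumerate}
\item If $m^i_0$ is atomless, there is an $\bbF^i$-stopping time $\tau_i$ such that $S^i_t=\Ind_{t<\tau_i}$ in every equilibrium.
\item Suppose that in every sector the optimal plan in \eqref{eq:profit} is unique at all strictly positive prices. Then, for arbitrary initial distributions, there is at most one equilibrium: prices, plans and survival processes are unique up to null sets.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider two equilibria, with survival processes $S^i$ and $\widetilde S^i$. By Theorem~\ref{th:main}(3), they have the same price $\bP$. Since the objective is linear, $\overline S^i:=(S^i+\widetilde S^i)/2$ is also optimal at $\bP$. If $m_0^i$ is atomless, Lemma~\ref{lem:structure} shows that $\overline S^i$ takes only the values $0$ and $1$. Then $S^i=\widetilde S^i=\overline S^i$, which proves (1). We turn to (2).

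\step{1}{The difference has one sign in each sector}
Write $\overline S^i_t=\overline S^i_0\Ind_{t<\tau_i}$ as in Lemma~\ref{lem:structure}(ii). Two non-increasing functions with a constant sum are both constant. Hence $\delta^i:=S^i-\widetilde S^i$ satisfies $\delta^i_t=\delta^i_0\Ind_{t<\tau_i}$. Moreover,
\[
U_i:=\{\delta^i_0\ne0\}\subseteq\{0<\overline S^i_0<1\}.
\]
As $\delta^i_0$ is a function of $(\omega^0,\xi)$, Lemma~\ref{lem:structure}(iii) shows that, for a.e.\ $\omega^0$, it is $\bbP^i$-a.s.\ constant on $U_i$. Thus $\delta^i=\varsigma_i|\delta^i|$ for a sign $\varsigma_i\in\{-1,1\}$ that depends on $\omega^0$ only.

\step{2}{The firms concerned earn no profit}
Optimal plans are unique, so the two equilibria have the same net outputs $\bY^i$. For a.e.\ $(t,\omega^0)$, put $\ba^i:=\bbE^i[|\delta^i_t|\,\bY^i(X^i_t)]$. Subtracting the clearing conditions gives $\sum_i\varsigma_i\ba^i=0$. By the signs in \eqref{eq:signs},
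\[
a^j_j\le\sum_{i\ne j}|a^i_j|=-\sum_{i\ne j}a^i_j\qquad\text{for every }j .
\]
So $\sum_i\ba^i\le0$ componentwise. The second inequality in \eqref{eq:signs} yields
\[
\sum_i\bbE^i\big[|\delta^i_t|\,\oPi_i(\bP(t),P_E(t),X^i_t)\big]\le\bP(t)\cdot\sum_i\ba^i\le0 .
\]
Therefore the profit $\oPi_i$ vanishes a.e.\ on $U_i\cap\{t<\tau_i\}$.

\step{3}{Conclusion}
Suppose that $U_i$ has positive probability. On this event $\overline S^i_0<1$, so Lemma~\ref{lem:structure}(i) forces $t_i=0$, and $\hat\kappa_i>0$ on $(0,T]$. On $U_i$ we also have $\overline S^i_0>0$ and $\tau_i>0$. By Step~2, the survival process $\overline S^i\Ind_{U_i^c}$ is then strictly better than $\overline S^i$, a contradiction. Hence $\delta^i=0$ for every $i$.
\end{proof}

\section{Illustration}\label{sec:ex}

\subsection{Example 1: A spectral criterion for CES economies}

Let $W_i(L)=L^{\eta_i}/\eta_i$ with $\eta_i>1$, and consider the constant elasticity of substitution (CES) technologies
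\[
F_i(\bq,E,L)=A_i\Big(\sum_j\alpha_{ij}q_j^{-\rho}+\alpha_{iE}E^{-\rho}+\alpha_{iL}L^{-\rho}\Big)^{-1/\rho},\qquad A_i,\rho,\alpha_{iL}>0,
\]
with non-negative shares. Let $P_E\in L^1$ be strictly positive, and take demand as in Example~\ref{ex:demand}, with a fixed non-empty set $\cC$ of closed goods. We claim that an equilibrium exists if and only if the matrix
\[
M:=\Big(\big(\alpha_{ij}A_i^{-\rho}\big)^{1/(1+\rho)}\Big)_{i,j\in\cC}
\]
has spectral radius strictly less than one.

Indeed, let the goods in $\cC$ have prices $\overline p_j>0$, and let all other inputs be free. By H\"older's inequality, the infimal cost of one unit of good $i$ is
\[
A_i^{-1}\Big(\sum_{j\in\cC}\alpha_{ij}^{1/(1+\rho)}\,\overline p_j^{\,\rho/(1+\rho)}\Big)^{(1+\rho)/\rho}.
\]
With $u_j:=\overline p_j^{\,\rho/(1+\rho)}$, this cost is below $\overline p_i$ exactly when $(Mu)_i<u_i$. By the Perron--Frobenius theorem, a positive $u$ satisfying these inequalities for all $i\in\cC$ exists exactly when the spectral radius is below one. Theorem~\ref{th:main} proves the claim.

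Optimal plans are unique in this model. Concavity of $F_i$ and strict convexity of $W_i$ determine $L$. If $L=0$, the plan is zero. If $L>0$, output is positive, and $F_i(\cdot,\cdot,L)$ is strictly concave in the inputs with a positive share, while the other inputs are not bought. Theorem~\ref{th:unique}(2) therefore gives uniqueness of the entire equilibrium when $\hat\kappa_i\not\equiv0$ and labor costs are CIR processes with integrable initial values that satisfy Feller's condition.

If the technologies are instead homogeneous of a degree in $(0,1)$ and not identically zero, small plans are profitable and every set is viable. Taking $\cC=\{1,\dots,N\}$ in Theorem~\ref{th:main}(2), we see that Assumptions~\ref{ass:tech}, \ref{ass:carbon} and~\ref{ass:demand} alone then ensure existence.

\subsection{Example 2: Non-existence under degenerate external supply}\label{sec:counter}

Take $N=2$, $T=1$, $r=0$, $P_E=1$, $K_i=0$, $X^i=0$, $W_i(L)=L$, and trivial filtrations. Let $F_1(\bq,E,L)=2\sqrt{q_2}$ and $F_2=0$. With $u:=1-t\in(0,1]$, set
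\[
D_1(p)=u\,d(p),\qquad d(p):=\frac up+t\min\Big\{1,\frac1{u^2p}\Big\},\qquad D_2(p)=u^2\Big(\frac1p-1\Big).
\]
Since $0<D_1(p)\le p^{-1}+p^{-1/2}$ and $\Delta_2\le0$, Assumptions~\ref{ass:tech}, \ref{ass:carbon} and~\ref{ass:demand} hold. The set $\cC^0=\{1\}$ is viable at every date $t<1$. However, the external supply of good~2 fades as $t\to1$.

A firm in sector~1 buys $(p_1/p_2)^2$, produces $2p_1/p_2$ and earns $p_1^2/p_2$. If a mass $s$ of these firms is active, clearing requires $2sp_1/p_2=u\,d(p_1)$ and $s(p_1/p_2)^2=u^2(1-1/p_2)$. In particular $s>0$. Eliminating $p_2$ gives
\begin{equation}\label{eq:counter}
d(p_1)^2+\frac{2u\,d(p_1)}{p_1}=4s,\qquad\oPi_1=\frac{u\,p_1d(p_1)}{2s}.
\end{equation}
If $p_1\ge4$, then $d(p_1)\le1-3u/4$, and the first left-hand side is at most $1-u/4<1$. Thus $s\ge1/4$ implies $p_1<4$ and $\oPi_1\le2u(u+4t)\le8$.

Suppose that an equilibrium has $S^1_{t_0}<1/4$ for some $t_0<1$. For a.e.\ $t$ close to $1$, \eqref{eq:counter} gives $d(p_1)\le2(S^1_{t_0})^{1/2}<t$. The minimum in the definition of $d$ is then $1/(u^2p_1)$, so $\oPi_1\ge2t/u$. This is not integrable, which contradicts condition (iii) of Definition~\ref{def:eq}.

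Every equilibrium therefore has $S^1\ge1/4$ and $\oPi_1\le8$. For $\kappa_1=9$, immediate exit is then the only best response, so \emph{no equilibrium exists}. For $\kappa_1=0$, an equilibrium does exist. Take $S^1\equiv1$ and solve the first equation in \eqref{eq:counter}, whose left-hand side decreases continuously from $\infty$ to $0$. Hence, without non-degeneracy, no criterion involving only technology and demand can decide existence.

\section{Conclusions}\label{sec:concl}

Under our growth and integrability assumptions, and with non-degenerate external supply, the mean-field game of defaults has an equilibrium exactly when its closed goods are viable. Aggregate uncertainty, debt and non-convex technologies create no further obstruction. Under the additional hypotheses of Theorem~\ref{th:unique}, the model also determines the distribution of defaults along almost every path of the common noise.

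We have not proved uniqueness of defaults for labor costs that jump or whose trajectories can merge, such as CIR processes that violate Feller's condition. Existence and uniqueness of prices do cover these cases. Computing the equilibrium with common noise is a further open task.

\appendix

\section{Proofs of results from Sections~\ref{sec:firm} and~\ref{sec:price}}\label{app:static}

\subsection{Proof of Proposition~\ref{prop:static}}

We use the following selection theorem: a Borel subset of a product of Polish spaces whose sections are compact has a Borel projection and admits a Borel selection on it \citep[Theorem~18.18]{Kec}.

(i) Let $(\bp,e)\in[1/n,n]^{N+1}$, and apply Assumption~\ref{ass:tech} with $\eps=1/(2n^2)$. The profit of a plan is at most
\[
nC_\eps-\frac1{2n}\big(|\bq|+E+W_i(L)\big),
\]
while the zero plan has non-negative profit. The maximization can thus be restricted to a compact set that depends only on $n$. By upper semi-continuity, $F_i$ is bounded on this set and the maximum is attained. The function $\oPi_i$ is a supremum of affine functions with bounded slopes, so it is Lipschitz.

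Let $(\bp^l,e^l,x^l)\to(\bp,e,x)$, and let $\bz^l\in Z_i(\bp^l,e^l,x^l)$ converge to $\bz$. Then
\[
p_iF_i(\bz^l)-W_i(L^l)\longrightarrow\oPi_i(\bp,e,x)+\bp\cdot\bq+eE+xL\ \ge\ p_iF_i(\bz)-W_i(L).
\]
On the other hand, $\limsup_lF_i(\bz^l)\le F_i(\bz)$ and $\liminf_lW_i(L^l)\ge W_i(L)$. Since $p_i>0$, it follows that $\bz$ is optimal and that $F_i(\bz^l)\to F_i(\bz)$. So the graph of $Z_i$ is closed, and $\by_i$ is continuous on it. The assertions on $\cY_i$ follow from Carath\'eodory's theorem.

(ii) By \eqref{eq:subgrad}, the derivative is at least $\max_{\cY_i}\bh\cdot\by$. Conversely, for $\by^\eps\in\cY_i(\bp+\eps\bh,e,x)$, the same inequality gives
\[
\oPi_i(\bp+\eps\bh,e,x)-\oPi_i(\bp,e,x)\le\eps\,\bh\cdot\by^\eps .
\]
By (i), $\by^\eps$ has a limit point in $\cY_i(\bp,e,x)$ as $\eps\downarrow0$. This proves the formula. The derivative is a Borel function of $(\bp,e,x,\bh)$, so the maximizers form a Borel set with non-empty compact sections. The selection theorem applies.

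(iii) The first claim is Carath\'eodory's theorem. Let $F_i$ be concave and $W_i$ convex. A convex combination of optimal plans is then optimal. Its output equals the same combination of their outputs, since a larger output would give a profit above $\oPi_i$. Hence $\by_i(Z_i)$ is convex. In both cases, the representations of $\by$ form a compact set with closed graph, by the proof of (i), and the selection theorem applies. \qed

\subsection{Proof of Lemma~\ref{lem:viable}}

(i) The case $I=\emptyset$ is trivial. There are finitely many sets $I$, so it suffices to find constants for each of them. Following \citet{GPST}, choose $k\in I$ maximizing $p_k/\overline p_k$, and call this ratio $\lambda$. Then $p_j\le\lambda\overline p_j$ on $I$, with equality at $k$, and $\lambda\ge|\bp|_I/|\overline\bp|$. Hence
\[
\bp\cdot\by_k(\overline\bz_k)\ge\frac{\overline\bp\cdot\by_k(\overline\bz_k)}{|\overline\bp|}\,|\bp|_I-|\overline\bz_k|\,|\bp|_{I^c}.
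\]
Subtracting the emission and labor costs of $\overline\bz_k$ gives the claim.

(ii) The matrix $Q:=(a^i_j)_{i,j\in I}$, with rows indexed by $i$, has non-positive off-diagonal entries. Its column sums are positive, because the omitted terms $a^i_j$, $i\notin I$, are non-positive. For large $\lambda$, the matrix $J:=\mathrm{Id}-Q/\lambda$ is thus non-negative, with column sums below one. The vector $\overline\bp:=\sum_{n\ge0}J^n\one$ is strictly positive and satisfies $Q\overline\bp=\lambda\one$. Extend it by zero outside $I$. \qed

\section{Proofs of technical lemmas from Section~\ref{sec:mfg}}\label{app:dynamic}

\subsection{Proof of Lemma~\ref{lem:admissible}}

(i) The compactness argument is standard; see \citet{BC} and \citet[Lemma~2.4]{CDD}. Survival processes form a bounded convex subset of $L^2(dt\otimes\bbP^0\otimes\bbP^i)$. Suppose that $S^n\to S$ a.e. The right limits of the non-increasing process $\limsup_nS^n$ define a survival process equal to $S$ a.e. The set is therefore closed, hence weakly compact. The map $S\mapsto m^S$ is affine and weakly continuous, because
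\[
\langle g,m^S\rangle=\bbE\int_0^Te^{-rt}S_t\,g(t,X^i_t)\,dt .
\]
Its image is convex and compact. The flow of $S\equiv1$ has mass one and a finite first moment.

(ii) Lemma~4.7 of \citet{GPST} states that the convex set $\cR^i(m^i_0)$ is compact for a topology at least as fine as that of weak convergence. For a test function $\varphi$ of time alone, their constraint reads
\[
\int\varphi\,d\mu=\varphi(0)+\int_0^T\varphi'(t)\,m_t(\R_{\ge0})\,dt .
\]
Thus $\mu$ is a probability measure, and $m_t(\R_{\ge0})=\mu((t,T]\times\R_{\ge0})\le1$ for a.e.\ $t$. The choice $\varphi(t)=K_ie^{-(r+\gamma_i)t}$ identifies the objective.

By the Scorza-Dragoni and Tietze theorems, a bounded $g$ that is measurable in $t$ and continuous in $x$ agrees with a jointly continuous function with the same bound, outside a set of times of arbitrarily small measure. As masses are at most one, $\langle g,\cdot\rangle$ is a uniform limit of weakly continuous maps. The family is therefore compact in our topology. By It\^o's formula it contains the marginal laws of the unstopped diffusion, whose first moments are bounded by hypothesis. \qed

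\subsection{Proof of Lemma~\ref{lem:structure}}

We drop the sector index from $X$ and write $f_t:=\oPi_i(\bP(t),P_E(t),X_t)-\hat\kappa_i(t)$. This process is integrable, and $S$ maximizes $\bbE\int_0^Te^{-rt}S_tf_t\,dt$. Since $f>0$ on $[0,t_i)$, comparison with $\max(S_t,\Ind_{t<t_i})$ proves (i).

\step{1}{Copies of the firm}
Fix $s\in[0,T)$ and $n\ge2$. Let $(\xi^l,\beta^l)_{l\le n}$ be independent copies of $(\xi,B)$, independent of $\omega^0$, and put
\[
B^l_t:=\beta^l_{t\wedge s}+\beta^1_t-\beta^1_{t\wedge s}.
\]
These Brownian motions are independent up to time $s$ and share their increments afterwards. Let $(X^l,S^l,f^l)$ be $(X,S,f)$ evaluated at $(\omega^0,\xi^l,B^l)$. Each copy has the law of the original.

The variables $(\xi^j,\beta^j_{\cdot\wedge s})_{j\ne l}$ are independent of $(\omega^0,\xi^l,B^l)$. Once they are fixed, every copy is an adapted functional of $(\omega^0,\xi^l,B^l)$. By Fubini's theorem, $S^l$ therefore remains optimal for $f^l$ among survival processes that may also use the past of the other copies.

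After time $s$, the processes $X^l$ and $X^j$ solve the same equation with the same noises. By the local Lipschitz condition, their difference solves a linear equation with locally bounded coefficients. It equals its value at $s$ times a stochastic exponential. Hence, on
\[
A:=\{X^l_s<X^j_s\},
\]
we have $X^l_t<X^j_t$ and $f^l_t\ge f^j_t$ for all $t\ge s$.

\step{2}{Comparison of two copies}
We claim that, almost surely,
\begin{equation}\label{eq:compare}
w_t:=\Ind_A\,\Ind_{t\ge s}\,(S^l_{s-}-S^l_t)\,S^j_t=0\qquad\text{for all }t<T .
\end{equation}
On $A$ and for $t\ge s$,
\[
S^l_t+w_t=S^l_{s-}-(S^l_{s-}-S^l_t)(1-S^j_t),\qquad S^j_t-w_t=S^j_t\,(1-S^l_{s-}+S^l_t).
\]
These formulas show that $S^l+w$ and $S^j-w$ are right-continuous, non-increasing and $[0,1]$-valued. Optimality of $S^l$ and $S^j$ gives
\[
\bbE\int_0^Te^{-rt}w_tf^l_t\,dt\le0\le\bbE\int_0^Te^{-rt}w_tf^j_t\,dt .
\]
Since $wf^l\ge wf^j$, both expectations vanish, and $f^l=f^j$ a.e.\ on $\{w>0\}$.

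If $x<x'$ and $L'$ is the labor input of an optimal plan at $x'$, then
\[
\oPi_i(\bp,e,x)\ge\oPi_i(\bp,e,x')+(x'-x)L'.
\]
Equal profits thus force $L'=0$, and then $\oPi_i(\bp,e,x')=0$ because labor is essential. So $f^j=-\hat\kappa_i$ a.e.\ on $\{w>0\}$. By (i), $w$ vanishes before $t_i$, and hence $f^j<0$ a.e.\ on $\{w>0\}$. As the second expectation is zero, $w=0$ a.e. Right-continuity gives \eqref{eq:compare}.

\step{3}{Proof of (ii)}
Let $X'$ be a copy of $X$ with the same $\omega^0$ and an independent pair $(\xi,B)$. The occupation times formula gives $\int_0^T\Ind_{X_t=X'_t}\,d\langle X-X'\rangle_t=0$. Moreover, $d\langle X-X'\rangle_t\ge\sigma_i(t,X_t)^2dt$, and $\sigma_i>0$. So for a.e.\ $s$, the event $\{X_s=X'_s\}$ is null.

Fix such an $s$. The values $X^1_s,\dots,X^n_s$ of Step~1 are a.s.\ distinct. By \eqref{eq:compare}, for each $t\ge s$ at most one index $l$ satisfies $0<S^l_t<S^l_{s-}$. The copies have the same law, so
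\[
n\,(\bbP^0\otimes\bbP^i)(0<S_t<S_{s-})\le1 .
\]
Since $n$ is arbitrary, this probability is zero. By right-continuity, a.s.\ $S_t\in\{0,S_{s-}\}$ for all $t\ge s$. Now let $s$ decrease to zero along a sequence of such positive times. Then $S_{s-}\to S_0$, so $S_t\in\{0,S_0\}$ for all $t$. This is (ii).

\step{4}{Proof of (iii)}
Write $S_0=\phi(\omega^0,\xi)$ and $V(\omega^0):=\{x:0<\phi(\omega^0,x)<1\}$. Taking $s=t=0$ in \eqref{eq:compare} gives $(1-S^l_0)S^j_0=0$ a.s.\ on $\{\xi^l<\xi^j\}$. Thus, for a.e.\ $\omega^0$, the measure $m^i_0\otimes m^i_0$ does not charge $V(\omega^0)^2$ outside the diagonal. The restriction of $m^i_0$ to $V(\omega^0)$ is therefore zero or concentrated at one point. \qed

\end{document}
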